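# Mean Squared Error of the Level-Crossing Estimate of Local Bandwidth: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pawlak, Rzepka and Miśkowicz announced a formula for the mean squared error of a kernel estimate of local bandwidth built from level crossings. We give a short proof of it under their martingale model, for a range of smoothing parameters that includes the optimal order. For actual Gaussian crossings the formula is false in general, even for the flat-spectrum input of their own example. For time-scaled Gaussian inputs satisfying a spectral condition, we prove that it becomes correct at the optimal order of smoothing once the variance term is multiplied by the Fano factor of the crossings. The proof needs neither a Wiener chaos expansion nor an explicit two-point crossing density.**

## I. Introduction

A signal crosses a fixed level more often where it oscillates faster, so its crossing times carry information about its local bandwidth $\Omega(t)$. Pawlak, Rzepka and Miśkowicz [1] turned this observation into a kernel estimate $\widehat\Omega(t)$ for time-warped Gaussian signals. Their main result, [1, Theorem 1], states that

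$$\mathbb E[\widehat\Omega(t)-\Omega(t)]^2=\frac W\alpha B_1\Omega(t)+\frac14B_2^2\,\Omega''(t)^2W^{-4}+o(W^{-4}).\tag{1}$$

Here $W$ is the smoothing parameter, $\alpha$ is the crossing rate of the input, and $B_1,B_2$ depend only on the kernel. The proof is deferred in [1], and we know of no published one. The stated basis for (1) is that the crossing count minus its mean is a local martingale.

That premise fails for Gaussian crossings in general, and **(1) cannot be proved in its printed generality because it is false**. We prove three results instead.

- Under the martingale premise, (1) holds when $W\to\infty$ and $W^4=o(\alpha)$. Some restriction on $W$ is necessary (Theorem 1).
- For Gaussian inputs satisfying condition (A) below, the variance term must be multiplied by a constant $\kappa_u$ that depends on the level $u$ (Theorem 2).
- For each such input, $\liminf_{|u|\to\infty}\kappa_u\ge2$, so (1) fails at all high levels (Theorem 3).

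Theorem 1 is classical in substance. Ramlau-Hansen [2] analyzed kernel intensity estimates by martingale methods, and the treatment of bias by dominated convergence is in the style of Parzen [3]. Our version consists of one pathwise identity and one Taylor expansion, which handles bias, variance and truncation together.

Variances of Gaussian crossing counts are usually obtained from a Wiener chaos expansion, as in [4], or from a closed form of the two-point density. That form involves the arcsine at level zero [5] and Owen's function at other levels [6]. The non-Poisson behavior of crossings is well documented in these works. The method closest to ours is that of Gass [7], [8], who expands the density of zeros as a function of a covariance matrix. We borrow this idea and apply it at an arbitrary level. A linear term then survives and need not be integrable, so we treat it in the frequency domain, using Bartlett's spectrum of a point process [9].

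Section II fixes the model. Section III computes the second moments of the counting process. Section IV proves the three theorems. Throughout, $\mathbf 1(\cdot)$ is an indicator, $\mathcal Ff(\omega)=\int e^{-i\omega x}f(x)dx$, and $C$ is an absolute constant that may change from line to line.

## II. The Time Deformation Model

The observed signal is

$$X(s)=Z(\theta(s)),\qquad Z(s)=Y(\gamma s),$$

on the interval $[0,T]$. The warp $\theta$ is strictly increasing and has a continuous derivative $\Omega\ge0$, the local bandwidth. We fix a point $t\in(0,T)$ at which $\Omega$ is twice differentiable. This covers every nonzero, nonnegative bandlimited $\Omega$, the class used in [1].

The process $Y$ is centered, stationary and Gaussian, with $C^1$ paths and $\operatorname{Var}Y(0)=\operatorname{Var}Y'(0)=1$. Thus $\gamma$ is the mean bandwidth of the input $Z$. We let $\gamma$ grow while $Y$ stays fixed. An input of variance $\mu_0$ is handled by replacing the level $u$ with $u/\sqrt{\mu_0}$. We use the following condition.

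**(A)** The covariance of $Y$ is $r(\tau)=\int e^{i\omega\tau}S(\omega)d\omega$, where $S$ is bounded, is continuous at $0$, and satisfies

$$\int\omega^4S^2(\omega)\,d\omega<\infty,\qquad\int\omega^2\log(2+|\omega|)S(\omega)\,d\omega<\infty .$$

The last requirement is Geman's condition in spectral form. Without it the crossing count has infinite variance [10], [4]. Both integrals are finite if $S$ is bounded and has compact support. In particular, (A) holds for the flat spectrum of [1, Example 1].

## III. Second Moments of Level Crossings

Let $t_k$ be the times in $[0,T]$ at which $X$ crosses $u$, and let $N$ be their counting process. Put

$$a=\pi^{-1}e^{-u^2/2},\qquad\alpha=a\gamma,\qquad\lambda(s)=\alpha\Omega(s).$$

### A. The Martingale Model

The premise of [1] makes sense for any counting process $N$ with unit jumps at times $t_k$, and any $\alpha>0$.

**(M)** The process $N(s)-\int_0^s\lambda$ is a local martingale starting at $0$. Equivalently, $\mathbb E\int_0^TH\,dN=\mathbb E\int_0^TH\lambda\,ds$ for every nonnegative predictable $H$ [11, Ch. II].

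By Watanabe's theorem this is the Poisson model [11], although we do not need that fact.

**Lemma 1.** Under (M), for bounded measurable $f\ge0$, the sum $\sum_kf(t_k)$ has mean $\int_0^Tf\lambda$ and variance $\int_0^Tf^2\lambda$.

*Proof.* Let $U(s)=\sum_{t_k\le s}f(t_k)$. By (M), its mean is $m(s)=\int_0^sf\lambda$. Expanding the square gives

$$U(T)^2=\sum_k\big[f^2(t_k)+2f(t_k)U(t_k-)\big].$$

By (M) again, $\mathbb EU(T)^2=\int_0^Tf^2\lambda+\int_0^T2mm'=\int_0^Tf^2\lambda+m(T)^2$. ∎

### B. Pairs of Gaussian Crossings

Assume (A). Since $Y$ has a spectral density, $|r(\tau)|<1$ for $\tau\ne0$. Let $y_k$ be the solutions of $Y(y)=u$. Almost surely $Y'(y_k)\ne0$ for all $k$, by Bulinskaya's lemma [12, Ch. 1], so each solution is a crossing.

The only other facts about crossings that we use are the Rice formulas [12, Ch. 3]. They hold for $C^1$ Gaussian processes with nondegenerate two-point distributions. For measurable $f\ge0$,

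$$\mathbb E\sum_kf(y_k)=a\int f,\qquad\mathbb E\sum_{j\ne k}f(y_j)f(y_k)=\iint f(x)f(y)\rho(x-y)\,dx\,dy,\tag{2}$$

where

$$\rho(\tau)=p_{Y(0),Y(\tau)}(u,u)\;\mathbb E\big[|Y'(0)Y'(\tau)|\;\big|\;Y(0)=Y(\tau)=u\big]$$

and $p_{Y(0),Y(\tau)}$ is the joint density. Define the even function $h$ by

$$\rho=a^2(1+u^2r+h).\tag{3}$$

The vector $(Y(0),Y'(0),Y(\tau),Y'(\tau))$ has covariance $I+K(\tau)$, where

$$K=\begin{pmatrix}0&G\\G^{\mathsf T}&0\end{pmatrix},\qquad G=\begin{pmatrix}r&r'\\-r'&-r''\end{pmatrix}.$$

Put $\varepsilon(\tau)=(1+u^2)\|K(\tau)\|$, with the Frobenius norm. By (A) and Plancherel's theorem, $\|K\|\in L^2(\mathbb R)$. By the Riemann–Lebesgue lemma, $\|K(\tau)\|\to0$ as $|\tau|\to\infty$.

**Lemma 2.** Under (A), $|h|\le C\varepsilon^2$ wherever $\varepsilon\le1/2$. Moreover, $h\in L^1(\mathbb R)$.

*Proof. Distant pairs.* Suppose $\varepsilon(\tau)\le1/2$. For $0\le s\le1$, let $p_s$ be the centered normal density with covariance $I+sK$, evaluated at $x=(u,v,u,w)$. Then $\rho=\iint|vw|\,p_1\,dv\,dw$. The matrix $P=(I+sK)^{-1}$ has its eigenvalues in $[1-\|K\|,2]$, and

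$$\partial_s\log p_s=\tfrac12\big(x^{\mathsf T}PKPx-\operatorname{tr}PK\big),\qquad\partial_sP=-PKP .$$

Since $\|K\|\le1/2$ and $u^2\|K\|\le1/2$, we have $p_s\le Ce^{-u^2-(v^2+w^2)/4}$. Therefore

$$|\partial_s^2p_s|\le C\|K\|^2(1+|x|^2)^2p_s\le Ca^2\varepsilon^2(1+v^2+w^2)^2e^{-(v^2+w^2)/4}.\tag{4}$$

By Taylor's formula, $p_1$ differs from

$$p_0\,\big[1+u^2r+ur'(w-v)-r''vw\big]$$

by at most the right side of (4). Multiply by $|vw|$ and integrate. The terms odd in $v$ or $w$ vanish, and $\iint|vw|p_0=a^2$. This proves the first claim, and shows that $h$ is integrable outside a bounded interval.

*Close pairs.* It remains to show that $\int_0^L\rho<\infty$ for every $L$. This is known [10], [13], and we include a proof by the familiar device of subtracting a secant slope. Let

$$D_j=Y'(j\tau)-\frac{Y(\tau)-Y(0)}\tau,\qquad j=0,1.$$

Both variables have variance

$$d(\tau)=\int\Big|i\omega-\frac{e^{i\omega\tau}-1}\tau\Big|^2S(\omega)\,d\omega\le\int\omega^2\min(4,\omega^2\tau^2)S(\omega)\,d\omega .$$

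Let $\Gamma$ be the covariance of $(Y(0),Y(\tau))$, and let $Q=(u,u)\Gamma^{-1}(u,u)^{\mathsf T}$. Given $Y(0)=Y(\tau)=u$, we have $Y'(j\tau)=D_j$. The conditional variance of $D_j$ is at most $d$. Its squared conditional mean is at most $Qd$, by the regression formula and the Cauchy–Schwarz inequality. Hence

$$\rho(\tau)\le\frac{(1+Q)e^{-Q/2}\,d(\tau)}{2\pi\sqrt{1-r^2(\tau)}}\le\frac{d(\tau)}{\pi\sqrt{1-r^2(\tau)}}.\tag{5}$$

As $1-r^2(\tau)\sim\tau^2$ at $0$, the right side is $O(d(\tau)/\tau)$ on $(0,L]$. This is integrable by (A), because $\int_0^L\min(4,\omega^2\tau^2)\,d\tau/\tau=O(\log(2+|\omega|))$. ∎

### C. The Spectrum of the Crossings

Let $f\ge0$ be bounded with compact support. Insert (3) into (2). The constant term cancels the squared mean, and Plancherel's theorem gives

$$\operatorname{Var}\sum_kf(y_k)=\frac a{2\pi}\int|\mathcal Ff|^2\,\Phi\,d\omega,\qquad\Phi=1+a\,(2\pi u^2S+\mathcal Fh).\tag{6}$$

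By (A) and Lemma 2, $\Phi$ is bounded and is continuous at $0$. Define

$$\kappa_u=\Phi(0)=1+2\pi au^2S(0)+a\int h.\tag{7}$$

Take for $f$ the indicator of $[0,L]$ in (6) and let $L\to\infty$. This identifies $\kappa_u$ as the Fano factor, the limiting ratio of the variance of the crossing count to its mean.

## IV. Error of the Local Bandwidth Estimate

The estimate of [1] is

$$\widehat\Omega(t)=\frac W\alpha\sum_kb\big(W(t-t_k)\big).$$

We take $b$ to be a bounded continuous probability density with mean zero and $B_2=\int x^2b<\infty$, and we put $B_1=\int b^2$. The square integrable bandlimited kernels of [1] are automatically bounded and continuous. The normalizations $\int b=1$ and $\int xb=0$ are implicit there. Without them, the next lemma gives in general a bias of order $1$ or $1/W$.

Let $\Omega_T$ equal $\Omega$ on $[0,T]$ and zero elsewhere, and write

$$J_W(k)=\int k(x)\,\Omega_T(t-x/W)\,dx .$$

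**Lemma 3.** If $\int(1+x^2)|k|<\infty$, then as $W\to\infty$,

$$J_W(k)=\Omega(t)\int k-\frac{\Omega'(t)}W\int xk+\frac{\Omega''(t)}{2W^2}\int x^2k+o(W^{-2}).$$

*Proof.* Write $\Omega_T(t-y)=\Omega(t)-y\Omega'(t)+y^2q(y)$. Then $q(y)\to\Omega''(t)/2$ as $y\to0$. As $\Omega_T$ is bounded, $q$ is bounded on all of $\mathbb R$. Apply dominated convergence to $\int x^2k(x)q(x/W)dx$. ∎

In both models $\mathbb E\widehat\Omega(t)=J_W(b)$. This follows from Lemma 1 under (M), and from (2) with $y_k=\gamma\theta(t_k)$ for Gaussian crossings. So in both cases

$$\big(\mathbb E\widehat\Omega(t)-\Omega(t)\big)^2=\tfrac14B_2^2\,\Omega''(t)^2W^{-4}+o(W^{-4}),\tag{8}$$

and only the variance remains to be found.

**Theorem 1.** Assume (M). As $W\to\infty$, uniformly in $\alpha$,

$$\mathbb E[\widehat\Omega(t)-\Omega(t)]^2=\frac W\alpha B_1\Omega(t)+\frac14B_2^2\,\Omega''(t)^2W^{-4}+o(W^{-4})+O(1/\alpha).$$

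Thus (1) holds if $W^4=o(\alpha)$. If $b$ is even, then $W^3=o(\alpha)$ suffices, and this condition is also necessary when $\Omega''(t)\ne0$.

*Proof.* By Lemma 1, $\operatorname{Var}\widehat\Omega(t)=(W/\alpha)J_W(b^2)$. Lemma 3 with $k=b^2$ turns this into

$$\frac W\alpha B_1\Omega(t)-\frac{\Omega'(t)}\alpha\int xb^2+\frac1{\alpha W}\Big(\frac{\Omega''(t)}2\int x^2b^2+o(1)\Big).$$

Add (8). For even $b$ the middle term vanishes, and the last term has exact order $1/(\alpha W)$ if $\Omega''(t)\ne0$. ∎

We now turn to the crossings of the signal itself.

**Theorem 2.** Assume (A), and fix any level $u$. As $W\to\infty$ and $W/\alpha\to0$,

$$\mathbb E[\widehat\Omega(t)-\Omega(t)]^2=\kappa_u\frac W\alpha B_1\Omega(t)+\frac14B_2^2\,\Omega''(t)^2W^{-4}+o\Big(\frac W\alpha+W^{-4}\Big).\tag{9}$$

In particular, the remainder is $o(W^{-4})$ when $W=O(\alpha^{1/5})$.

*Proof.* Define $g_W$ by

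$$g_W\big(W(\theta(s)-\theta(t))\big)=b\big(W(t-s)\big),\qquad0\le s\le T,$$

and set $g_W=0$ elsewhere. Then $\widehat\Omega(t)=(W/\alpha)\sum_kg_W(Wy_k/\gamma-W\theta(t))$. By (6) and a change of scale,

$$\frac\alpha W\operatorname{Var}\widehat\Omega(t)=\frac1{2\pi}\int|\mathcal Fg_W(\xi)|^2\,\Phi(W\xi/\gamma)\,d\xi .\tag{10}$$

In view of (8), it suffices to show that (10) tends to $\kappa_uB_1\Omega(t)$.

We have $\|g_W\|_2^2=J_W(b^2)\to B_1\Omega(t)$. If $\Omega(t)=0$ we are done, because $\Phi$ is bounded. Otherwise $\theta^{-1}$ is differentiable at $\theta(t)$, so $g_W(x)\to g(x)=b(-x/\Omega(t))$ for every $x$. Also $\|g\|_2^2=B_1\Omega(t)$. Pointwise convergence and convergence of the norms together give $g_W\to g$ in $L^2$.

Since $\Phi$ is bounded, replacing $g_W$ by $g$ changes (10) by $o(1)$. Since $W/\gamma\to0$, dominated convergence gives the limit $\Phi(0)\|g\|_2^2=\kappa_uB_1\Omega(t)$. ∎

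The factor $\kappa_u$ cannot be dropped. Crossings of a high level are known to occur in close pairs, one upward and one downward; see [14]. The next proof makes this quantitative.

**Theorem 3.** Under (A), $\liminf_{|u|\to\infty}\kappa_u\ge2$. Consequently, if $|u|$ is fixed and sufficiently large, and $\Omega(t)>0$, then (1) is false for $W=\alpha^{1/5}$.

*Proof.* By symmetry take $u>0$. Where $\varepsilon>1/2$, the inequality $\rho\ge0$ gives $h\ge-1-\varepsilon\ge-6\varepsilon^2$. Together with Lemma 2, this shows that $h\ge-C\varepsilon^2$ everywhere. Use this bound for $|\tau|>1$, and use $h\ge\rho/a^2-1-u^2$ for $|\tau|\le1$. Then (7) yields

$$\kappa_u\ge1+\frac1a\int_{-1}^1\rho-2a(1+u^2)-Ca(1+u^2)^2\int\|K\|^2 .$$

The last two terms tend to zero as $u\to\infty$.

Let $n$ be the number of $y_k$ in $[0,1]$. If $n=1$, then $Y(0)\ge u$ or $Y(1)\ge u$. Also $n(n-1)\ge n-\mathbf 1(n=1)$. By (2) and the Gaussian tail bound,

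$$\int_{-1}^1\rho\ \ge\ \mathbb E\,n(n-1)\ \ge\ a-2\,\mathbb P(Y(0)\ge u)\ \ge\ a\Big(1-\frac{\sqrt{2\pi}}u\Big).$$

This proves the first claim. For $W=\alpha^{1/5}$, the right sides of (9) and (1) differ by $\big((\kappa_u-1)B_1\Omega(t)+o(1)\big)W^{-4}$, which proves the second. ∎

**Example 1.** Formula (1) can also fail at level zero. The input $Z(s)=\xi_1\cos\gamma s+\xi_2\sin\gamma s$, with independent standard normal $\xi_1,\xi_2$, violates (A) but is allowed in [1]. Its zeros form a lattice of spacing $1/\alpha$. If $b$ has bounded variation, then $\widehat\Omega(t)$ is a Riemann sum of mesh $1/\alpha$ for a deterministic function of total variation $O(W)$. Hence $\operatorname{Var}\widehat\Omega(t)=O(W^2/\alpha^2)$, and the first term of (1) is absent.

**Remark 1.** Suppose that (A) holds and $\int\omega^4S<\infty$, as for bandlimited inputs. Then (M) fails at every level. Indeed, (5) gives $\rho(\tau)=O(|\tau|)$, so the number $n$ of $y_k$ in an interval of length $\delta$ satisfies $\mathbb E\,n(n-1)=O(\delta^3)$. Lemma 1 would force this expectation to equal $a^2\delta^2$.

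**Remark 2.** If $\Omega\in C^2[0,T]$, the expansions of Theorems 1 and 2 can be integrated over any compact subinterval of $(0,T)$. On such an interval the function $q$ of Lemma 3 and the quantity (10) are bounded uniformly in $t$, so dominated convergence applies.

The integral over all of $[0,T]$, as in [1, Theorem 2], has an additional boundary term. At $t=T-x/W$ the bias tends to $-\Omega(T)\int_{-\infty}^{-x}b$. If $\Omega(T)>0$, Fatou's lemma shows that the integrated squared bias is at least of order $1/W$ in both models.

## V. Concluding Remarks

Under (A), the pointwise rate $O(\alpha^{-4/5})$ predicted in [1] is valid for actual crossings, but the constants change. If $\kappa_u\Omega(t)>0$ and $\Omega''(t)\ne0$, the leading terms of (9) are minimized at

$$W^5=\frac{\alpha B_2^2\,\Omega''(t)^2}{\kappa_uB_1\Omega(t)}.$$

Compared with (1), the optimal $W$ is multiplied by $\kappa_u^{-1/5}$ and the resulting error by $\kappa_u^{4/5}$. Since $\kappa_u$ does not depend on $b$, the criterion proposed in [1] for choosing the kernel is unaffected. We have not treated inputs with unbounded spectral density, or inputs whose spectral shape changes with $\gamma$.
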